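# One Risk Functional Is as Hard as All of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Leqi et al. (2022) control the plug-in error of all Hölder risks over a hypothesis class through one quantity, the worst sup-norm error of the empirical loss CDF. A learner who names a single risk in advance might hope for a better guarantee. We show that Hölder continuity cannot provide one, for any hypothesis class or data distribution. At every accuracy and confidence level, some fixed Hölder risk attains the simultaneous bound up to absolute constants. In the Lipschitz case, a single risk does so in expectation at all sample sizes above an explicit threshold, which is 4 for continuous losses. The loss CDFs therefore converge uniformly at a given rate if and only if each Lipschitz risk does. We also prove a single-risk minimax lower bound against arbitrary estimators. Finally, we construct a class on which each *monotone* Lipschitz risk converges uniformly at rate $n^{-1/2}$, although the uniform CDF error always equals 1.

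## 1 Introduction

Models are often judged by features of their loss distribution other than the mean, such as its variance or the weight of its upper tail. When a model is selected on the same data that is used to evaluate it, estimates of these risks must be accurate uniformly over the hypothesis class.

Leqi et al. (2022) give a general way to obtain such guarantees. They estimate the cumulative distribution function (CDF) of each model's loss and bound the largest sup-norm error $e_n$ over the class. For every 1-Lipschitz risk $\rho$, the largest plug-in error $\Delta_n(\rho)$ over the class is then at most $e_n$. They conclude that many risks can be assessed together at no statistical cost.

The upper bound leaves open whether this conclusion is correct. The identity $e_n=\sup_\rho\Delta_n(\rho)$ holds because $\rho$ may be chosen after seeing the sample, and can be tailored to whichever hypothesis is badly estimated. In practice the risk is fixed beforehand. The actual cost of simultaneous assessment is thus the gap in

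$$\sup_\rho \mathbb E\,\Delta_n(\rho)\;\le\;\mathbb E\sup_\rho\Delta_n(\rho)=\mathbb E\,e_n .$$

If this gap could be large, a direct analysis of one risk could improve on every argument that passes through the CDF.

We prove that the gap is bounded by an absolute constant, separately for every class and distribution. The difficulty is that one real-valued function must detect deviations from many population CDFs, while the empirical CDF of one hypothesis may coincide with the population CDF of another. We resolve it by extracting a subclass whose loss distributions form small, well-separated clusters and which is still as hard to estimate as the whole class.

Our results are as follows.

1. Every finite class contains a clustered subclass, at any prescribed scale, that retains its large CDF deviations (Section 4).
2. The simultaneous bound is attained by one Hölder risk at each sample size, and by one Lipschitz risk across sample sizes. In the worst case over distributions, no estimator does better (Section 5).
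3. For monotone risks, fixing the risk in advance can improve the bound by a factor of order $\sqrt n$ (Section 6).

## 2 Related Literature

Uniform convergence has been established for rank-weighted risks (Khim et al., 2020) and optimized certainty equivalents (Lee et al., 2020). Huang et al. (2021) introduced Lipschitz risks. The closest work to ours is Leqi et al. (2022), which treats all such risks and a whole hypothesis class together.

Existing lower bounds concern particular risks or the CDF itself. Duchi and Namkoong (2021) treat distributionally robust risks, and Huang et al. (2022) treat off-policy assessment of one policy. Bartl and Mendelson (2023) bound the uniform CDF error under tail and density assumptions, with nearly matching lower bounds for Gaussian linear classes. To our knowledge, no earlier result compares one fixed risk with the CDF on an arbitrary class. Our comparison turns any lower bound on $e_n$ into a lower bound for a single risk.

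The clustering step is related to metric Ramsey theory, which finds large, nearly ultrametric subsets of a metric space. There, size means cardinality (Bartal et al., 2005; Mendel and Naor, 2007), or is measured through balls of the same metric (Talagrand, 1987; Mendel and Naor, 2013). We must instead preserve the supremum of an empirical process whose correlations are unrelated to the metric.

We borrow several devices: the ghost sample of Vapnik and Chervonenkis (1971), the reflection principle, the random partition of Calinescu et al. (2005), and independent signs on separated cells (Rao, 1999). The sparsity condition in Appendix B is a discrete form of Frostman's growth condition.

## 3 Preliminaries

Let $Z_1,\dots,Z_n$ be i.i.d. from a distribution $P$ on $\mathcal Z$. Each hypothesis $f\in\mathbb F$ has a measurable loss $\ell_f:\mathcal Z\to\mathbb R$, which may be unbounded. We take $\mathbb F$ countable to avoid measurability issues. The population and empirical CDFs are

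$$F_f(r)=P(\ell_f\le r),\qquad \widehat F_f(r)=\frac1n\sum_{i=1}^n\mathbf 1\{\ell_f(Z_i)\le r\}.$$

We write $\|\cdot\|$ for the sup norm and $\delta_x$ for the CDF of the point mass at $x$.

An *integral metric* is a pseudometric $d(G,G')=\sup_{\phi\in\Phi}|\int\phi\,dG-\int\phi\,dG'|$, where $\Phi$ is a countable family of Borel maps $\mathbb R\to[0,1]$. Examples include the sup norm and, for losses in $[0,1]$, the Wasserstein distance $W_1$. Unless stated otherwise, $d$ is the sup norm.

A *risk functional* is a real function $\rho$ on CDFs whose value at an empirical CDF is measurable in the data. All functionals we construct have this property, since they are built from countably many functions $d(\cdot,F_f)$. For $p\in(0,1]$, we call $\rho$ *$p$-Hölder* if $|\rho(G)-\rho(G')|\le d(G,G')^p$, and *1-Lipschitz* if this holds with $p=1$.

For $\mathbb G\subseteq\mathbb F$, define

$$e_n(\mathbb G)=\sup_{f\in\mathbb G}d(\widehat F_f,F_f),\qquad e_n=e_n(\mathbb F),\qquad \Delta_n(\rho)=\sup_{f\in\mathbb F}|\rho(\widehat F_f)-\rho(F_f)|,$$

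with $e_n(\emptyset)=0$. The guarantees in Section 5 of Leqi et al. (2022) rest on the inequality

$$\Delta_n(\rho)\le e_n^{\,p}\quad\text{for every $p$-Hölder }\rho. \tag{1}$$

## 4 Clustered Subclasses for CDF Estimation

We first show that the difficulty of CDF estimation is carried by a subclass with simple geometry. In this section $d$ is any integral metric, and the distance between hypotheses $f$ and $g$ is $d(F_f,F_g)$. Omitted proofs appear in Appendix A.

**Definition 4.1 (Clustered set).** For $s>0$, a subset of a pseudometric space is *$s$-clustered* if it can be partitioned into clusters of diameter at most $6s$, with points of different clusters at distance greater than $s$.

**Theorem 4.1.** *Let $\mathbb G\subseteq\mathbb F$ be finite, and suppose that*

$$t\ge 12/n\quad\text{and}\quad \mathbb P\big(d(\widehat F_f,F_f)\le t/2\big)\ge 1/2\ \text{ for all } f\in\mathbb G. \tag{2}$$

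*For every $s>0$, there is an $s$-clustered $\mathbb B\subseteq\mathbb G$ with*

$$\mathbb P\big(e_n(\mathbb B)>t/12\big)\ge\tfrac1{18}\,\mathbb P\big(e_n(\mathbb G)>t\big).$$

Condition (2) restricts attention to deviations that are not typical of any single hypothesis. The proof has a probabilistic part and a combinatorial part.

### 4.1 Pairing Two Samples

If one sample often misrepresents some hypothesis, then two independent samples often misrepresent a common hypothesis.

**Lemma 4.1.** *Assume (2). Let $A_f\subseteq\mathcal Z^n$ be the set of samples on which $d(\widehat F_f,F_f)>t/12$. For independent samples $S,S'$,*

$$\mathbb P\big(\exists f\in\mathbb G:\ S\in A_f\text{ and }S'\in A_f\big)\ge\tfrac16\,\mathbb P\big(e_n(\mathbb G)>t\big).$$

### 4.2 From Pairs to Clusters

A family of sets that covers pairs of points is redundant enough that we can thin it to a clustered family and still cover single points.

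**Lemma 4.2.** *Let $(T,d)$ be a finite pseudometric space, and let $(A_f)_{f\in T}$ be events in a probability space $(\Omega,\mu)$. For every $s>0$, there is an $s$-clustered $B\subseteq T$ with*

$$\mu\Big(\bigcup_{f\in B}A_f\Big)\ge\frac13\,\mu^{\otimes2}\Big(\bigcup_{f\in T}A_f\times A_f\Big).$$

No relation between the metric and the events is assumed. Applying Lemma 4.2 to the events of Lemma 4.1 proves Theorem 4.1.

## 5 Lower Bounds for Hölder Risk Estimation

We now turn clustered subclasses into risk functionals. Omitted proofs appear in Appendix B.

### 5.1 Bump Functionals

Let $d$ be an integral metric, and let $\mathbb B\subseteq\mathbb F$ be $s$-clustered with clusters $C_1,C_2,\dots$. Write $d(G,C_k)=\inf_{f\in C_k}d(G,F_f)$. For signs $\xi_k\in\{\pm1\}$, define

$$b_\xi(G)=\sum_k\xi_k\,\big(s/2-d(G,C_k)\big)_+ . \tag{3}$$

**Lemma 5.1.** *The functional $b_\xi$ is 1-Lipschitz, and $|b_\xi|\le s/2$. Let $\rho$ be any risk functional, and draw the signs uniformly and independently, also independently of the sample. With probability at least $\frac12\mathbb P(e_n(\mathbb B)>13s/2)$, some $f\in\mathbb B$ satisfies*

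$$|(\rho+b_\xi)(\widehat F_f)-(\rho+b_\xi)(F_f)|\ge s/2 .$$

*Proof.* Each summand in (3) is 1-Lipschitz, and at most one is nonzero at any point. If different summands $k,l$ are nonzero at $G,G'$, then

$$|b_\xi(G)-b_\xi(G')|\le s-d(G,C_k)-d(G',C_l)\le d(G,G').$$

Now fix a sample and $f\in C_k$ with $d(\widehat F_f,F_f)>13s/2$. Then $d(\widehat F_f,C_k)\ge s/2$, so $b_\xi(\widehat F_f)$ does not depend on $\xi_k$, whereas $b_\xi(F_f)=\xi_ks/2$. Given the other signs, at least one value of $\xi_k$ yields the inequality. ∎

### 5.2 A Given Sample Size

**Theorem 5.1.** *For every $\mathbb F$, $P$, $n\ge1$, $\epsilon>0$ and $p\in(0,1]$, there is a $p$-Hölder risk functional $\rho$ such that*

$$\mathbb P\big(\Delta_n(\rho)\ge 2^{p-1}\epsilon^p\big)\ \ge\ \tfrac1{40}\,\mathbb P\big(e_n>156\,\epsilon\big).$$

*The same holds for every integral metric, provided that $\epsilon\ge1/(13n)$.*

This is a converse to (1). Suppose that each 1-Lipschitz risk, taken separately, has uniform error below $\epsilon$ with probability at least $1-\delta$. Then, from the same number of samples, all of them have error at most $156\epsilon$ simultaneously with probability at least $1-40\delta$.

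**Remark 5.1.** The theorem depends on i.i.d. sampling, and fails for general random errors. By Fréchet's embedding, every finite metric space embeds into the CDFs after rescaling. So there are CDFs $F_x$, $x\in\{0,1\}^k$, whose distances are $\eta/k$ times the Hamming distances, for some $\eta>0$. Consider an estimator that is exact except at one uniformly random $x$, where it reports the CDF of the antipode of $x$. Its uniform CDF error is $\eta$. The Efron–Stein inequality gives $\operatorname{Var}\rho(F_x)\le\eta^2/(4k)$ for each 1-Lipschitz $\rho$, so the expected uniform error for $\rho$ is at most $\eta/\sqrt k$.

### 5.3 All Sample Sizes

The risk in Theorem 5.1 changes with $n$, so each fixed risk could still converge faster than the CDFs. Our main result rules this out. Let

$$\sigma^2=\sup_{f\in\mathbb F}\sup_{r\in\mathbb R}F_f(r)\big(1-F_f(r)\big).$$

If $\sigma=0$, then $e_n=0$ almost surely. If some loss distribution is continuous, then $\sigma^{-2}=4$.

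**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $\mathbb F$ and $P$ with $\sigma>0$, there is a 1-Lipschitz risk functional $\rho$ such that*

$$c\,\mathbb E\,e_n\ \le\ \mathbb E\,\Delta_n(\rho)\ \le\ \mathbb E\,e_n\qquad\text{for all } n\ge\sigma^{-2}.$$

Adding up bumps of all scales would destroy the Lipschitz bound. We instead flatten the current functional near each new family of clusters before placing bumps there. A second use of Lemma 4.1 makes the flattened region so sparse that deviations detected at earlier scales remain detected.

The following characterization is immediate.

**Corollary 5.1.** *Fix $\mathbb F$, $P$ and a positive sequence $(a_n)$. Then $\mathbb E\,e_n=O(a_n)$ if and only if $\mathbb E\,\Delta_n(\rho)=O(a_n)$ for each 1-Lipschitz $\rho$, with constants that may depend on $\rho$. The same holds with $o(a_n)$. In particular, the loss CDFs converge uniformly if and only if each Lipschitz risk does.*

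### 5.4 Arbitrary Estimators

Replacing the plug-in estimator does not help in the worst case over distributions. Let $F_f^Q$ be the loss CDF under $Q$, and define

$$\mathfrak M_n(\rho)=\inf_{\widehat\rho}\sup_Q\ \mathbb E_{Q^n}\sup_{f\in\mathbb F}\big|\widehat\rho(f)-\rho(F_f^Q)\big|,$$

where the infimum ranges over all estimators. Let $\nu$ be the VC dimension of the sets $\{z:\ell_f(z)\le r\}$, for $f\in\mathbb F$ and $r\in\mathbb R$.

**Theorem 5.3.** *There are absolute constants $c',C'>0$ such that every class with $2\le\nu<\infty$ has a 1-Lipschitz risk functional $\rho$ satisfying*

$$c'\min\{1,\sqrt{\nu/n}\}\le\mathfrak M_n(\rho)\le C'\min\{1,\sqrt{\nu/n}\}\qquad\text{for all }n\ge1.$$

## 6 Monotone Risk Functionals

A risk is *monotone* if stochastically larger losses have larger risk, that is, if $G\le G'$ pointwise implies $\rho(G)\ge\rho(G')$. Distortion risks and optimized certainty equivalents are monotone. So are the functionals $G\mapsto1-G(r)$, and hence the simultaneous error over monotone 1-Lipschitz risks is still exactly $e_n$. Within this family, however, naming the risk in advance can help a great deal.

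**Theorem 6.1.** *There are a distribution $P$, a countable class with losses in $[0,1]$, and a constant $C$ such that, for every $n$:*

1. *$e_n=1$ for every sample;*
2. *$\mathbb E\,\Delta_n(\rho)\le C/\sqrt n$ for every monotone 1-Lipschitz $\rho$.*

The proof is in Appendix C.

**Remark 6.1.** The example has $\sigma=1/2$, and its gap has the largest possible order for such classes. Indeed $e_n\le1$, while Lemma B.1(b) shows that some risk $1-G(r)$ has expected error of order at least $n^{-1/2}$.

## 7 Discussion

Passing through the loss CDF is optimal up to constants for Hölder risks, class by class and distribution by distribution. Any guarantee that uses only the Hölder continuity of a risk is, in effect, a guarantee on $e_n$. Further improvement requires either a sharper bound on $e_n$ or more information about the risk, and Theorem 6.1 shows that monotonicity can be enough.

Our hard functionals are built from the class and the distribution, and are not proposed as training objectives. The results concern estimation error, and do not bound the excess risk of empirical risk minimization from below. We have not optimized the constants, and the one in Theorem 5.2 is very small. Determining its best value remains open.

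## References

- Y. Bartal, N. Linial, M. Mendel and A. Naor. On metric Ramsey-type phenomena. *Annals of Mathematics*, 2005.
- D. Bartl and S. Mendelson. A uniform Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2312.06442, 2023.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 2005.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
- A. Huang, L. Leqi, Z. C. Lipton and K. Azizzadenesheli. Off-policy risk assessment in contextual bandits. *NeurIPS*, 2021.
- A. Huang, L. Leqi, Z. C. Lipton and K. Azizzadenesheli. Off-policy risk assessment in Markov decision processes. *AISTATS*, 2022.
- J. Khim, L. Leqi, A. Prasad and P. Ravikumar. Uniform convergence of rank-weighted learning. *ICML*, 2020.
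- J. Lee, S. Park and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.
- L. Leqi, A. Huang, Z. C. Lipton and K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022. arXiv:2206.13648.
- M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 2007.
- M. Mendel and A. Naor. Ultrametric skeletons. *PNAS*, 2013.
- S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.
- M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 1987.
- A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
- M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

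## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.1

Write $S=(Z_i)$ and $S'=(Z_i')$. When $e_n(\mathbb G)>t$ on $S$, choose $f\in\mathbb G$, $\phi\in\Phi$ and a sign, measurably in $S$, so that

$$h=\pm\big(\phi\circ\ell_f-\mathbb E_P[\phi\circ\ell_f]\big)$$

has average greater than $t$ on $S$. By (2), its average on $S'$ is at least $-t/2$ with conditional probability at least $1/2$. So on an event of probability at least $\frac12\mathbb P(e_n(\mathbb G)>t)$,

$$u:=\frac1{2n}\sum_{i=1}^n\big(h(Z_i)+h(Z_i')\big)>\frac t4 .$$

Draw independent uniform signs $\xi_i$, and swap $Z_i$ with $Z_i'$ when $\xi_i=-1$. The resulting pair of samples has the same law as $(S,S')$. Fix $(S,S')$ in the event above. The averages of $h$ on the two new samples are $u+W_n$ and $u-W_n$, where

$$W_k=\sum_{i\le k}\xi_i\,\frac{h(Z_i)-h(Z_i')}{2n}.$$

The steps of this walk have size at most $1/(2n)\le t/24<u/6$. Put $I=(2u/3,4u/3)$. If $|W_n|\notin I$, then $|u\pm W_n|\ge u/3>t/12$, so both new samples lie in $A_f$. It therefore suffices to show that $\mathbb P_\xi(|W_n|\notin I)\ge1/3$.

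Suppose $W_n\in I$, and let $\tau$ be the first index with $W_\tau\ge u/2$. Then $W_\tau\in[u/2,2u/3)$. Reversing all signs after $\tau$ is an injective map on sign vectors, and it moves the endpoint to $2W_\tau-W_n\in(-u/3,2u/3)$. Hence $\mathbb P_\xi(W_n\in I)\le\mathbb P_\xi(|W_n|\notin I)$. By symmetry, $\mathbb P_\xi(|W_n|\in I)\le2\,\mathbb P_\xi(|W_n|\notin I)$, as required. ∎

### A.2 Proof of Lemma 4.2

We use induction on $|T|$. Let $q=\mu^{\otimes2}(\bigcup_fA_f\times A_f)$. If $q=0$, take $B=\emptyset$. Otherwise order $T$, and label each covered pair $(\omega,\omega')$ by the first $f$ with $\omega,\omega'\in A_f$. Let $w(f)$ be the measure of the pairs labelled $f$, so that $w(T)=q$. Deleting points of zero weight does not change $q$, so we assume that all weights are positive.

For $C\subseteq T$, let $A(C)=\bigcup_{f\in C}A_f$, and let $N(C)$ be the set of points within distance $s$ of $C$. Write $N(f)=N(\{f\})$.

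**Step 1: Finding one cluster.** We claim that some nonempty $C$ of diameter at most $6s$ satisfies

$$w(N(C))\le\mu(A(C)). \tag{4}$$

Suppose not. Taking $C=N(f)$ shows that, for every $f$,

$$\mu\big(A(N(f))\big)<w_2(f):=w\{g:d(g,f)\le2s\}. \tag{5}$$

Draw $g_1,g_2,\dots$ i.i.d. from $w/q$, and assign each point to the first $g_k$ within distance $3s$ of it. Almost surely, this partitions $T$ into cells of diameter at most $6s$. Let $\kappa(f)$ be the number of cells that meet $N(f)$. As soon as some $g_k$ falls within $2s$ of $f$, all of $N(f)$ has been assigned. Thus $\mathbb E\,\kappa(f)\le q/w_2(f)\le1/w_2(f)$. By (5), we can fix a partition with

$$\sum_f w(f)\,\kappa(f)\,\mu\big(A(N(f))\big)\le q. \tag{6}$$

For a cell $V$ and $\omega\in\Omega$, let $C_{V,\omega}=\{g\in V:\omega\in A_g\}$. On one hand,

$$\int\sum_V\mu\big(A(C_{V,\omega})\big)\,d\mu(\omega)=\sum_V\mu^{\otimes2}\Big(\bigcup_{g\in V}A_g\times A_g\Big)\ge q .$$

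On the other hand, $f\in N(C_{V,\omega})$ exactly when $\omega\in A(V\cap N(f))$. So (6) gives

$$\int\sum_V w\big(N(C_{V,\omega})\big)\,d\mu(\omega)=\sum_f w(f)\sum_V\mu\big(A(V\cap N(f))\big)\le q .$$

By assumption, (4) fails for every nonempty $C_{V,\omega}$. The second integrand is therefore at least the first, and strictly larger on $A(T)$, which has positive measure. This contradiction proves the claim.

**Step 2: Induction.** Take $C$ satisfying (4), and put $\alpha=\mu(A(C))$. Consider $T'=T\setminus N(C)$ with the events $A_f'=A_f\setminus A(C)$. A covered pair remains covered unless its label lies in $N(C)$ or one of its coordinates lies in $A(C)$. The new family thus covers pairs of measure at least $q-3\alpha$.

By induction, some $s$-clustered $B'\subseteq T'$ has $\mu(\bigcup_{f\in B'}A_f')\ge q/3-\alpha$. The set $B=C\cup B'$ is $s$-clustered, and $\mu(A(B))\ge q/3$. ∎

## Appendix B: Proofs for Section 5

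### B.1 Proof of Theorem 5.1

It suffices to treat $p=1$ with a functional satisfying $|\rho|\le\epsilon$. Indeed, the increments of such a functional are at most $\min\{2\epsilon,d\}\le(2\epsilon)^{1-p}d^p$, so $(2\epsilon)^{p-1}\rho$ settles the general case.

If some $f$ has $\mathbb P(d(\widehat F_f,F_f)\ge\epsilon)\ge1/2$, take $\rho=\min\{\epsilon,d(\cdot,F_f)\}$. From now on, assume that

$$\mathbb P\big(d(\widehat F_f,F_f)<\epsilon\big)>1/2\quad\text{for all } f, \tag{7}$$

and set $s=2\epsilon$ and $t=156\epsilon$. Note that $t/12=13s/2$.

**Case 1: $\epsilon\ge1/(13n)$.** Here (2) holds. Choose a finite $\mathbb G$ with $\mathbb P(e_n(\mathbb G)>t)\ge0.9\,\mathbb P(e_n>t)$. Apply Theorem 4.1, and then Lemma 5.1 with the zero functional. Averaging over the signs yields a fixed $\xi$ with

$$\mathbb P\big(\Delta_n(b_\xi)\ge\epsilon\big)\ge\tfrac{0.9}{36}\,\mathbb P(e_n>t)=\tfrac1{40}\,\mathbb P(e_n>t).$$

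**Case 2: $\epsilon<1/(13n)$ and $d$ is the sup norm.** Fix $f$ and $r$. By (7), the binomial variable $n\widehat F_f(r)$ has an atom $k$ of mass greater than $1/2$, with $|k/n-F_f(r)|<\epsilon$. For $0<k<n$, binomial probabilities satisfy

$$\pi_{k-1}\pi_{k+1}=\frac{k}{k+1}\cdot\frac{n-k}{n-k+1}\,\pi_k^2\ge\frac{\pi_k^2}{4}.$$

This gives $\pi_{k-1}+\pi_{k+1}\ge\pi_k$, and so $\pi_k\le1/2$. Therefore $k\in\{0,n\}$, and $\min\{F_f(r),1-F_f(r)\}<\epsilon$.

It follows that $\|F_f-\delta_{x_f}\|\le\epsilon$, where $x_f=\min\{r:F_f(r)\ge1/2\}$. Group the hypotheses by $x_f$. The groups have diameter at most $2\epsilon$ and mutual distances at least $1-2\epsilon>s$. Hence $\mathbb F$ itself is $s$-clustered, and Lemma 5.1 with $\mathbb B=\mathbb F$ finishes the proof. ∎

### B.2 Auxiliary Lemmas

From here on, $d$ is the sup norm. Write $\bar e_n(\mathbb G)=\mathbb E\,e_n(\mathbb G)$, $\bar e_n=\bar e_n(\mathbb F)$ and $v(G)=\sup_rG(r)(1-G(r))$. We use two published results.

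- **Hoeffding's comparison** (van der Vaart and Wellner, 1996, Proposition A.1.9). For a convex function of the sum of $n$ vectors drawn from a finite population, the expectation without replacement is at most the expectation with replacement.
- **Variance of suprema** (Boucheron et al., 2013, Theorem 11.10). Let $Y=\sup_h\sum_{i\le n}h(Z_i)$, over countably many centered functions with $|h|\le1$ and variance at most $\sigma^2$. Then $\operatorname{Var}Y\le n\sigma^2+2\mathbb EY$.

**Lemma B.1.**

*(a) The empirical CDF $\widehat G$ of $n$ i.i.d. draws from $G$ satisfies $\mathbb E\|\widehat G-G\|\le8\sqrt{v(G)/n}\le4/\sqrt n$. The same holds for draws without replacement from a finite population with CDF $G$.*

*(b) If $X\sim\mathrm{Bin}(n,\theta)$ and $n\theta(1-\theta)\ge1/2$, then $\mathbb E|X/n-\theta|\ge\sqrt{\theta(1-\theta)/(5n)}$.*

*(c) The sequence $\bar e_n(\mathbb G)$ is nonincreasing, and $\operatorname{Var}e_n(\mathbb G)\le(\sigma^2+2\bar e_n(\mathbb G))/n$. Consequently, $e_n(\mathbb G)$ converges in probability to a constant $\bar e_\infty(\mathbb G)$, and $\bar e_\infty(\mathbb G\cup\mathbb G')=\max\{\bar e_\infty(\mathbb G),\bar e_\infty(\mathbb G')\}$.*

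*(d) If $\rho$ is 1-Lipschitz and $n\le m$, then $\mathbb E\,\Delta_n(\rho)\ge\mathbb E\,\Delta_m(\rho)-8\sqrt{(\sigma^2+\bar e_n)/n}$.*

*Proof.* (a) In law, $\widehat G=U_n\circ G$, where $U_n$ is the uniform empirical CDF. The values of $G$ lie in $[0,a]\cup[1-a,1]$, where $a=2v(G)\le1/2$. Doob's $L^2$ inequality for the martingale $(U_n(x)-x)/(1-x)$ gives

$$\mathbb E\sup_{x\le a}|U_n(x)-x|\le2\sqrt{\frac{a}{(1-a)n}}\le4\sqrt{\frac{v(G)}n}.$$

The other interval is symmetric. Hoeffding's comparison gives the second assertion.

(b) For $Y=X-n\theta$ and $V=n\theta(1-\theta)$, we have $\mathbb EY^2=V$ and $\mathbb EY^4\le3V^2+V\le5V^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{V/5}$.

(c) An empirical CDF is the average of its leave-one-out versions, so monotonicity follows from Jensen's inequality. The variance bound is the cited result, applied to the centered indicators and their negatives.

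(d) Given $m$ observations, choose $f$ attaining $\Delta_m(\rho)$ up to an arbitrarily small error. Its empirical CDF has $v(\widehat F_f)\le\sigma^2+e_m$. A uniformly random subsample of size $n$ is unconditionally i.i.d. By (a), passing to it changes $\rho(\widehat F_f)$ by at most $8\sqrt{(\sigma^2+e_m)/n}$ in conditional expectation. Jensen's inequality and $\bar e_m\le\bar e_n$ give the claim. ∎

Call $\Lambda\subseteq\mathbb Z$ *sparse* if, for every $L\ge1$, any $L$ consecutive integers contain at most $7L^{3/4}$ elements of $\Lambda$.

**Lemma B.2.** *Let $(A_k)$ be events indexed by a finite set of integers. Some sparse set of indices $\Lambda$ satisfies*

$$\mu\Big(\bigcup_{k\in\Lambda}A_k\Big)\ge\frac15\,\mu^{\otimes2}\Big(\bigcup_kA_k\times A_k\Big).$$

*Proof.* A *block* is a set $I=\{a2^l,\dots,(a+1)2^l-1\}$ with $a\in\mathbb Z$ and $l\ge1$. It is *full* once $\lceil|I|^{3/4}\rceil$ of its elements have been chosen. Among the unchosen indices that lie in no full block, repeatedly choose one that adds the most measure to the current union. Stop when none remains, and let $\Lambda$ be the chosen set and $U$ the final union.

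Any $L$ consecutive integers lie in two blocks of length at most $2L$. Since $2\lceil(2L)^{3/4}\rceil\le7L^{3/4}$, the set $\Lambda$ is sparse.

Let $\alpha_I$ be the total measure added by the chosen elements of $I$. For an unchosen $k$, let $I$ be a block containing $k$ that became full earliest. Then $k$ was available whenever an element of $I$ was chosen, so $\mu(A_k\setminus U)\le\alpha_I|I|^{-3/4}$. The $\alpha_I$ sum to $\mu(U)$ over the blocks of any one length. Hence

$$\sum_k\mu(A_k\setminus U)^2\le\sum_{l\ge1}2^{-l/2}\sum_{|I|=2^l}\alpha_I^2\le3\mu(U)^2 .$$

A covered pair either has a coordinate in $U$ or lies in some $(A_k\setminus U)^2$. The covered pairs therefore have measure at most $2\mu(U)+3\mu(U)^2\le5\mu(U)$. ∎

Below we allow the sample size $m=\infty$. A probability or expectation at sample size $\infty$ means its $\limsup$ over finite sample sizes. Put $c_0=1/2700$.

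**Lemma B.3.** *Let $s,t>0$. Suppose that $m=\infty$, or that $m\ge\sigma^{-2}$ and $t\ge384\,\sigma/\sqrt m$. Let $\mathbb G\subseteq\mathbb F$ satisfy $\mathbb P(e_m(\mathbb G)>t)\ge1/4$, and let $k:\mathbb G\to\mathbb Z$ take finitely many values. Then there is an $s$-clustered $\mathbb B\subseteq\mathbb G$ such that $k(\mathbb B)$ is sparse and $\mathbb P(e_m(\mathbb B)>t/144)\ge c_0$.*

*Proof.* First let $m<\infty$. We have $t/12\ge32/m$. By Lemma B.1(a) and Markov's inequality, (2) holds at sample size $m$ for both $t$ and $t/12$.

Pass to a finite subclass whose error exceeds $t$ with probability at least $1/5$. The events of Lemma 4.1 then cover pairs of measure at least $1/30$. Merge the events that share a value of $k$, and apply Lemma B.2. This gives a finite $\mathbb G'$ with $k(\mathbb G')$ sparse and $\mathbb P(e_m(\mathbb G')>t/12)\ge1/150$. Now apply Theorem 4.1 to $\mathbb G'$ at level $t/12$.

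Next let $m=\infty$. By Lemma B.1(c), $\bar e_\infty(\mathbb G)\ge t$, and some level set $\mathbb G'$ of $k$ has $\bar e_\infty(\mathbb G')\ge t$. We choose $\mathbb B$ inside $\mathbb G'$, so sparsity is automatic. If a closed ball of radius $s$ in $\mathbb G'$ has $\bar e_\infty\ge t$, take it as a single cluster.

Otherwise, deleting finitely many such balls always leaves a class with $\bar e_\infty\ge t$. We construct finite sets $\mathbb B_1,\mathbb B_2,\dots$ inductively. Delete the balls around the members of $\mathbb B_1,\dots,\mathbb B_{i-1}$. For a large enough $n_i\ge i$, condition (2) holds at level $t/2$, and a finite part of the remainder has error above $t/2$ with probability at least $1/2$. Theorem 4.1 gives an $s$-clustered $\mathbb B_i$ in the remainder with $\mathbb P(e_{n_i}(\mathbb B_i)>t/24)\ge1/36$. The union $\mathbb B=\bigcup_i\mathbb B_i$ is $s$-clustered and has the required property. ∎

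### B.3 Proof of Theorem 5.2

The upper bound is (1). For the lower bound, set $\lambda=2^{-37}$ and $c_1=c_0\lambda/16$. Fix an absolute constant $K\ge768$ such that

$$8\sqrt{K^{-2}+(\lambda K)^{-1}}\le c_1/2. \tag{8}$$

For $j\ge1$, define

$$t_j=\lambda^j/2,\qquad s_j=\lambda t_j,\qquad m_j=\sup\{m\ge1:\bar e_m\ge\lambda^j\},$$

with $\sup\emptyset=0$. Call $j$ *active* if $m_j\ge\sigma^{-2}$ and $\lambda^j\ge K\sigma/\sqrt{m_j}$. This includes the case $m_j=\infty$. For active $j$,

$$\mathbb P(e_{m_j}>t_j)\ge1/2. \tag{9}$$

For $m_j=\infty$, this follows from convergence in probability. For finite $m=m_j$, we have $1/m\le\sigma/\sqrt m\le\bar e_m/K$. Lemma B.1(c) then gives $\operatorname{Var}e_m\le(K^{-2}+2K^{-1})\bar e_m^2$, and (9) follows from Chebyshev's inequality.

**Step 1: Construction.** Choose $f_0$ such that $F_0:=F_{f_0}$ has $v(F_0)>\sigma^2/2$, and let $\rho_0(G)=\|G-F_0\|$. Given a 1-Lipschitz $\rho_{j-1}$, put

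$$\mathbb G_j=\{f:\rho_{j-1}(F_f)\ge t_j/16\}.$$

If $j$ is inactive, or if $\mathbb P(e_{m_j}(\mathbb G_j)>t_j)<1/4$, we *skip* stage $j$ and set $\rho_j=\rho_{j-1}$.

Otherwise, apply Lemma B.3 to $\mathbb G_j$ with parameters $m_j,s_j,t_j$ and with $k(f)=\lfloor\rho_{j-1}(F_f)/s_j\rfloor$. This map takes finitely many values because $\rho_{j-1}$ is bounded. Let $\mathbb B_j$ be the resulting subclass, and let $b_j$ be its bump functional (3) at scale $s_j$. Define

$$J_j=\bigcup_{k\in k(\mathbb B_j)}[(k-1)s_j,(k+2)s_j],\qquad \psi_j(x)=\int_0^x\mathbf 1\{y\notin J_j\}\,dy,\qquad \rho_j=\psi_j\circ\rho_{j-1}+b_j .$$

Since $13s_j/2\le t_j/144$, Lemma 5.1 lets us fix the signs in $b_j$ so that, at sample size $m_j$,

$$\mathbb P\big(\exists f:\ |\rho_j(\widehat F_f)-\rho_j(F_f)|\ge s_j/2\big)\ge c_0/2. \tag{10}$$

When $m_j=\infty$, this choice uses the reverse Fatou inequality $\mathbb E_\xi\limsup\ge\limsup\mathbb E_\xi$.

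We check that $\rho_j$ is 1-Lipschitz. On the open ball of radius $s_j$ around $F_f$, for $f\in\mathbb B_j$, the values of $\rho_{j-1}$ lie in one interval of $J_j$. There $\rho_j$ equals $b_j$ plus a constant. Every CDF outside these balls has a neighborhood on which $b_j=0$, and there $\rho_j=\psi_j\circ\rho_{j-1}$. So $\rho_j$ is locally 1-Lipschitz. The set of CDFs is convex, so subdividing line segments shows that $\rho_j$ is 1-Lipschitz.

The same observation shows that $b_j(G)\ne0$ implies $\rho_{j-1}(G)\in J_j$. Moreover, $J_j\subseteq(t_j/16-2s_j,\infty)\subseteq(t_j/32,\infty)$. Therefore

$$\rho_{j-1}(G)\le t_j/32\quad\Longrightarrow\quad\rho_j(G)=\rho_{j-1}(G). \tag{11}$$

**Step 2: Later stages preserve gaps.** We claim that for $i\ge0$ and $D>0$ with $s_{i+1}\le32\lambda D$,

$$\rho_i(G)-\rho_i(G')\ge D\quad\Longrightarrow\quad\rho_j(G)-\rho_j(G')\ge D/2\ \text{ for all }j\ge i. \tag{12}$$

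Let $j>i$ be a stage that is not skipped, and note that $s_j\le D$. An interval of length $D$ meets $[(k-1)s_j,(k+2)s_j]$ for at most $D/s_j+4\le5D/s_j$ consecutive integers $k$. By sparsity, its intersection with $J_j$ has length at most

$$3s_j\cdot7\,(5D/s_j)^{3/4}\le71\,s_j^{1/4}D^{3/4}. \tag{13}$$

Since $\psi_j$ is nondecreasing and $|b_j|\le s_j/2$, stage $j$ turns a gap of at least $x\in[0,D]$ into a gap of at least $x-72s_j^{1/4}D^{3/4}$. These losses sum to at most

$$\frac{72\,(32\lambda)^{1/4}}{1-\lambda^{1/4}}\,D\le\frac D2 ,$$

because $(32\lambda)^{1/4}=2^{-8}$. Induction on $j$ proves (12).

**Step 3: The limit.** By (11), $\rho_j(F_0)=0$ for all $j$. Let $D=\|G-F_0\|>0$, and let $i$ be the number of indices $j$ with $t_j\ge32D$. By (11), the first $i$ stages leave the value at $G$ equal to $D$. Also $s_{i+1}<32\lambda D$. Hence (12) and the Lipschitz bound give

$$\tfrac12\|G-F_0\|\le\rho_j(G)\le\|G-F_0\|\quad\text{for all }j. \tag{14}$$

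In particular $0\le\rho_j\le1$, and (13) applied to $[0,1]$ gives $|\rho_j-\rho_{j-1}|\le72s_j^{1/4}$. So $\rho_j$ converges uniformly to a 1-Lipschitz functional $\rho$. The conclusions of (12) and (14) pass to $\rho$.

**Step 4: Active scales are detected.** We show that

$$\mathbb E\,\Delta_{m_j}(\rho)\ge\frac{c_0}2\cdot\frac{s_j}4=c_1\lambda^j\quad\text{for every active }j. \tag{15}$$

If stage $j$ was not skipped, this follows from (10) and from (12) with $i=j$ and $D=s_j/2$.

If it was skipped, (9) shows that with probability at least $1/4$ some $f\notin\mathbb G_j$ has $\|\widehat F_f-F_f\|>t_j$. For this $f$, (14) gives $\|F_f-F_0\|<t_j/8$, and then

$$\rho(\widehat F_f)-\rho(F_f)\ge\frac12\cdot\frac{7t_j}8-\frac{t_j}8>\frac{s_j}4 .$$

This proves (15).

**Step 5: All sample sizes.** Let $n\ge\sigma^{-2}$, and choose $j\ge1$ with $\lambda^j\le\bar e_n\le\lambda^{j-1}$. If $\lambda^j<K\sigma/\sqrt n$, then (14) and Lemma B.1(b) give

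$$\mathbb E\,\Delta_n(\rho)\ge\tfrac12\,\mathbb E\|\widehat F_{f_0}-F_0\|\ge\frac{\sigma}{\sqrt{40n}}\ge\frac{\lambda^j}{7K}.$$

Otherwise $j$ is active, since $m_j\ge n$, and we have $1/n\le\sigma/\sqrt n\le\lambda^j/K$. Lemma B.1(d), (15) and (8) give

$$\mathbb E\,\Delta_n(\rho)\ge c_1\lambda^j-8\lambda^j\sqrt{K^{-2}+(\lambda K)^{-1}}\ge\tfrac12c_1\lambda^j .$$

As $\lambda^j\ge\lambda\bar e_n$, the theorem holds with $c=\lambda\min\{1/(7K),\,c_1/2\}$. ∎

### B.4 Proof of Theorem 5.3

The upper bound follows from (1) and the VC inequality $\mathbb E\,e_n\le C'\sqrt{\nu/n}$, which holds for every distribution (Wainwright, 2019, Example 5.24).

Let $c$ be the constant of Theorem 5.2, and fix an integer $M\ge40\,(32/c)^2$.

**Small dimension.** Suppose $\nu\le M$. Since $\nu\ge2$, there are $f,r,z,z'$ with $\ell_f(z)\le r<\ell_f(z')$. For distributions on $\{z,z'\}$, estimating $\rho(G)=G(r)$ at $f$ means estimating a Bernoulli mean. Le Cam's two-point method with means $\frac12\pm\frac1{4\sqrt n}$ gives a lower bound of order $n^{-1/2}$. This suffices because $M$ is an absolute constant.

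**Large dimension.** Suppose $\nu>M$. Let $P$ be uniform on a shattered set of size $\nu$, and take $\rho$ from Theorem 5.2. Here $\sigma^2\ge2/9$, and $e_m$ is the total variation distance between $P$ and the empirical distribution. Lemma B.1(b) for $m\ge\nu$, and monotonicity for $m<\nu$, give

$$\bar e_m\ge\min\{1,\sqrt{\nu/m}\}/\sqrt{40}. \tag{16}$$

Put $m=Mn$. Draw $Z_1,\dots,Z_m$ from $P$, and let $Q$ be their empirical distribution. Independently draw i.i.d. uniform indices $I_1,\dots,I_n$ from $\{1,\dots,m\}$, and give the estimator $S=(Z_{I_1},\dots,Z_{I_n})$. Given $Q$, this is an i.i.d. sample from $Q$.

Extend $\{I_1,\dots,I_n\}$ uniformly at random to a set $R$ of exactly $n$ indices. Replace every $Z_i$ with $i\notin R$ by a fresh draw from $P$, and let $Q'$ be the new empirical distribution. Then $(S,Q')$ has the same law as $(S,Q)$. By the triangle inequality,

$$2\,\mathfrak M_n(\rho)\ge\mathbb E\sup_f|\rho(F_f^Q)-\rho(F_f^{Q'})|.$$

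Choose $f$, as a function of $Z_1,\dots,Z_m$, to attain $\Delta_m(\rho)$ up to an arbitrarily small error. The set $R$ is uniform, and both $R$ and the fresh draws are independent of $Z_1,\dots,Z_m$. Applying Lemma B.1(a) to the retained and the fresh observations gives

$$\mathbb E\|F_f^{Q'}-F_f\|\le\frac nm\Big(\bar e_m+\frac4{\sqrt n}\Big)+\frac{4\sqrt{m-n}}m\le\frac{\bar e_m}M+\frac8{\sqrt m}.$$

By (16), $\sqrt m\,\bar e_m\ge\sqrt{M/40}\ge32/c$. Since also $1/M\le c/4$, the right side above is at most $c\,\bar e_m/2$. Hence

$$2\,\mathfrak M_n(\rho)\ge\mathbb E\,\Delta_m(\rho)-\frac c2\,\bar e_m\ge\frac c2\,\bar e_m\ge\frac{c}{2\sqrt{40M}}\min\{1,\sqrt{\nu/n}\}. \qquad ∎$$

## Appendix C: Proof of Theorem 6.1

Let $P$ be uniform on $[0,1)$. For each $k\ge1$, split $[0,1)$ into $2^k$ equal cells, and call any union of $k$ of them a set of *level* $k$. There are at most $2^{k^2}$ such sets, each of probability $k2^{-k}$. List the sets of all levels as $E_1,E_2,\dots$. Put $a_i=4^{-i}$, and let hypothesis $i$ have loss $2a_i$ on $E_i$ and $a_i$ elsewhere. Writing $P_n$ for the empirical distribution, we have

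$$\|\widehat F_i-F_i\|=Y_i:=|P_n(E_i)-P(E_i)|.$$

For every $k\ge n$, some set of level $k$ contains the whole sample. Thus $e_n\ge1-k2^{-k}$ for all such $k$, which proves the first assertion.

Let $\rho$ be monotone and 1-Lipschitz, and put $w_i=\rho(\delta_{2a_i})-\rho(\delta_{a_i})\ge0$. The intervals $[a_i,2a_i]$ are disjoint, so

$$\sum_iw_i\le\rho(\delta_1)-\rho(\delta_0)\le1.$$

Both $F_i$ and $\widehat F_i$ lie between $\delta_{2a_i}$ and $\delta_{a_i}$. Therefore $|\rho(\widehat F_i)-\rho(F_i)|\le\min\{w_i,Y_i\}$. The deterministic set $I=\{i:w_i>1/n\}$ has at most $n$ elements, and

$$\Delta_n(\rho)\le\frac1n+\max_{i\in I}Y_i ,$$

where an empty maximum is zero.

We use the maximal inequality that follows from Bernstein's moment bound (Boucheron et al., 2013, Corollary 2.6). For at most $N$ sets, each of probability at most $\theta$, it gives

$$\mathbb E\max_iY_i\le\sqrt{\frac{2\theta\log(2N)}n}+\frac{\log(2N)}n .$$

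Let $k_0=\lceil\log_2(2n)\rceil$. Apply this inequality separately to each level $k\le k_0$, where $\log(2N)\le2k^2$. Apply it once more to the members of $I$ of level above $k_0$, for which $N\le n$ and $\theta\le k_0/(2n)$. Summing, we obtain

$$\mathbb E\,\Delta_n(\rho)\le\frac2{\sqrt n}\sum_{k\ge1}k^{3/2}2^{-k/2}+\frac{1+2k_0^3+2k_0}{n}\le\frac C{\sqrt n}$$

for an absolute constant $C$. ∎
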